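# If I Can Decode Random Receipts, I Do Not Need Your Menu: Blind Recovery of Well-Separated Prices Reduces to Average-Case Subset Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst sees transaction totals $y=Ap+\eta$ and knows neither the $N$ prices $p$ nor the baskets $A$. Fleder and Shah recover both when every product is sometimes bought alone, and ask when purchases stay hidden. We study how much protection comes from the menu being secret.

Our main result is a classical black-box reduction. It starts from any algorithm that, with inverse-polynomial probability, decodes one total on a public, random menu of order $N\log N$ products. From it we build an algorithm that recovers $A$ exactly, and $p$ approximately, without the menu. This works for every menu that is sufficiently separated relative to the noise and to the bit length used by the decoder. The baskets may be correlated and need not contain single-item purchases. It suffices to have polynomially many independent 0/1 baskets in which no product is nearly determined by the others.

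Consequently, four tasks have the same threshold exponent $\gamma$ for polynomial time, where prices have $N^{1+\gamma}$ bits. Three concern uniform baskets on a random menu: decoding with the menu, detecting that a hidden menu exists, and blind recovery. The fourth is blind recovery on every correspondingly separated menu.

We also show that coarse prices behave differently. For uniform baskets and random integer prices up to $N^\alpha$, with $\alpha>1$ fixed, $\exp(\tilde\Theta(\sqrt N))$ noiseless totals are necessary and sufficient to learn the menu.

**Keywords:** Blind Inverse Problems; Hidden Subset Sum; Worst-Case to Average-Case Reductions; Transaction Data

## 1 INTRODUCTION

A card transaction reveals one number. Two obstacles separate that number from the list of items bought. The first is arithmetic: even with the menu in hand, one must solve a subset-sum problem. The second is that the analyst may not have the menu.

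Fleder and Shah [9] overcome both under two hypotheses. Different baskets must have well-separated totals, and every product must appear alone in some transaction (the *Signature condition*). They close by asking for the limits of anonymization: when can product choices not be recovered?

For large baskets this is partly a computational question. The running-time bound of [9] grows linearly in the ratio of the largest total to the noise level, and their hypotheses force this ratio to be at least $2^N$. Without single-item purchases, the second obstacle also looks much larger than the first. A public menu leaves $N$ unknown bits in a total. A secret menu adds $N$ unknown prices, each of more than $N$ bits, and none of them is observed directly.

We show that for well-separated prices, any method that removes the first obstacle on average removes the second in the worst case.

| Result | Prices | Baskets | Computation |
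|---|---|---|---|
| Fleder–Shah [9] | Any with separated subset sums | Signature condition | Exponential in $N$ |
| Nguyen–Stern [19] | Random | Random | Exponential; heuristic |
| Coron–Gini [5, 6] | Random, $\Omega(N^2)$ bits | Uniform | Polynomial; proved in [6] |
| This work | Any $K$-separated, $K$ as in (2) | Signature, or random and $\theta$-unbiased | Polynomial, given a decoder for random public menus |

*Table 1. Blind recovery results. The terms are defined in Sections 1.1 and 3.1.*

### 1.1 Problem Statement

We observe
$$y=Ap+\eta,\qquad A\in\mathbb Z^{M\times N},\quad p\in\mathbb R^N,\quad \|\eta\|_\infty\le\delta, \tag{1}$$
where $\delta>0$ is known and the noise is otherwise arbitrary. *Blind recovery* means finding $N$, finding $A$ up to the order of its columns, and estimating $p$.

We compare this with the usual average-case subset-sum problem. Let $w$ be uniform in $\{0,\dots,2^b-1\}^m$ and let $x$ be uniform in $\{0,1\}^m$. An **$(m,b,\varepsilon)$-decoder** is a randomized algorithm $\mathcal D$ with
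$$\Pr[\mathcal D(w,w^Tx)=x]=\varepsilon .$$
Nothing is assumed about which inputs it succeeds on.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\log$ for $\log_2$. The columns of $A$ are $A_i$, and $V$ is their real span. The orthogonal projector onto $V^\perp$ is $\Pi$. We put $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$.

### 1.2 Contributions

**Blind recovery from a black-box decoder.** Call a menu $K$-separated if no nonzero integer combination of its prices, with coefficients at most $K$ in magnitude, is within $2KN\delta$ of zero. The case $K=1$ is the hypothesis of [9].

Suppose we have a decoder with $m$ of order $N\log N$, polynomial $b\ge m$, and inverse-polynomial $\varepsilon$. Theorems 3 and 4 then give blind recovery in polynomial time for every menu with
$$K\ge \mathrm{poly}(N)\cdot m^{O(b/m)}.$$
The baskets, polynomially many, may satisfy the Signature condition with polynomially bounded quantities. They may instead be drawn from any distribution on $\{0,1\}^N$ in which no product is nearly determined by the rest. A random menu has the required separation once its prices have $O(b)$ bits and the noise is small enough.

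**One threshold for four problems.** Corollary 5 concerns prices of $N^{1+\gamma}$ bits. Suppose that totals of uniform baskets from a hidden random menu, reduced modulo the price range, can merely be distinguished from random residues in polynomial time. Then at every larger $\gamma$, all baskets can be recovered in polynomial time, on every $2^{N^\gamma}$-separated menu. The threshold for both tasks equals the threshold for decoding with a public menu. At this scale, secrecy of the menu gives no additional protection.

These results are reductions. They identify the thresholds with one another, but do not determine their common value.

**Prices in cents.** For random integer prices up to $N^\alpha$, with $\alpha>1$, and uniform baskets, Theorem 11 determines the number of noiseless totals needed to learn the menu, up to logarithmic factors in the exponent. The answer is $\exp(\tilde\Theta(\sqrt N))$. This is superpolynomial, but far below the $2^N$ totals needed for the Signature condition to hold.

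### 1.3 Related Work

Behr and Munk [2] study unknown finite-alphabet designs under conditions that correspond to the two hypotheses of [9].

The noiseless modular form of (1) is the *hidden subset sum problem*, which arose from a generator of Boyko, Peinado and Venkatesan [3]. Nguyen and Stern [19] attack it in two stages: find the span of the columns of $A$, and then find the columns. Coron and Gini [5, 6] make the second stage polynomial. Notarnicola and Wiese [20] study the first stage as the *hidden lattice problem*. In these works the first stage uses lattice reduction, and the polynomial-time guarantees need $\Omega(N^2)$ bits. For public random menus, polynomial-time decoding is likewise known with order $N^2$ bits [10, 12, 14].

The hidden problem is clearly at least as hard as the public one. We know of no earlier reduction from recovery in the hidden problem to the public average-case problem. The lattice attacks do not directly give one, because they need short vectors in highly structured lattices, where an average-case decoder promises nothing.

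Several of our ingredients come from lattice cryptography.

- Giving a decoder a "lossy" instance, on which it must fail, is standard. See Micciancio and Peikert [17], and the comparison of NTRU with Ring-LWE in [21].
- Packing a vector into the digits of one subset-sum weight appears in [15].
- Peikert, Regev and Stephens-Davidowitz [22] locate a hidden vector by watching how an oracle responds to noise. Pellet-Mary and Stehlé [23] use this for a search-to-decision reduction for NTRU, the closest precedent for our method.
- Cheon and Stehlé [4] relate approximate common divisors to LWE, a result of a similar kind.

Our main new step is Proposition 10, which extracts the projector onto an arbitrary hidden subspace from the decoder's successes.

The second stage uses known ideas: linearization as in [5, 13], and a pigeonhole argument in the spirit of [1]. Section 4 uses moment matching, as in [8], and the passage from power sums to residue counts, as in Scott [24]. Work on learning weighted Bernoulli sums [7] estimates the distribution of the total, whereas we ask for the weights.

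## 2 ALGORITHM: INFERRING $N,p,A$ FROM A DECODER

### 2.1 Description

The main task is to find $V$. The method rests on three observations.

First, multiplying $y$ by a large random number and reducing modulo 1 acts like replacing $p$ by a fresh uniform menu. This removes the dependence on the actual prices.

Second, we can treat random integer combinations of the totals as the prices of an artificial menu, add Gaussian noise, and test the decoder on a basket of our own. With heavy noise the artificial menu is uniform, so the decoder succeeds with probability about $\varepsilon$. With light noise its $m$ prices have only $N$ degrees of freedom. Many baskets then share a total, so the decoder must fail. Hence its success depends on the noise.

Third, a perturbation of the totals within $V$ is just a change of the uniform menu, so it has no effect. The random combinations make all directions in $V^\perp$ look alike. The decoder's sensitivity to perturbations is therefore a multiple of $\Pi$, and we can measure it.

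We split $b=b_1+\dots+b_n$ into $n$ nearly equal blocks and put $q_\ell=2^{b_\ell}$ and $q=\max_\ell q_\ell$. For $v\in\mathbb T^{m\times n}$, let $\mathrm{Pack}(v)$ be the menu whose $i$th price has $\lfloor q_\ell v_{i\ell}\rfloor$ as its $\ell$th block of bits. If $v$ is uniform, so is $\mathrm{Pack}(v)$.

A **probe** at $u\in\mathbb R^M$ is the following experiment.

- Draw independently:
  - $\sigma$, with $\ln\sigma$ uniform on $[-\ln q,\ \ln L]$;
  - $W\in\mathbb Z^{m\times M}$, with independent entries and $\Pr[W_{ij}=z]\propto e^{-\pi z^2/s^2}$;
  - $r\sim\mathcal N(0,\rho^2I_n)$, and $t$ uniform in $\{\pm1\}^n$;
  - $X\in\mathbb R^{m\times n}$, with independent standard Gaussian entries.
- Form $w=\mathrm{Pack}(v)$, where
$$v=Wyr^T+\sigma\,(X+Wut^T)\pmod 1 .$$
- Draw a uniform $x\in\{0,1\}^m$. If $\mathcal D(w,w^Tx)=x$, return $Z(u)=c_0W^TXt$. Otherwise return $Z(u)=0$.

Let $\mathrm{Mean}(u)$ be an estimate of $\mathbb EZ(u)$ from repeated probes. We will show that it approximates a constant multiple of $\Pi u$. Subtracting it repeatedly pulls a vector into $V$.

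> **Algorithm 1** Finding $V$.
>
> **Input:** $y,\delta,K,L$, a decoder $\mathcal D$, and $\hat\varepsilon\in[0.9\varepsilon,1.1\varepsilon]$.
>
> 1. For $j=1,\dots,M$:
>    - Set $z_0=e_j$.
>    - For $i=0,\dots,L^2-1$, set $z_{i+1}=z_i-(2^i\tau)^{-1}\,\mathrm{Mean}(2^i\tau z_i)$.
>    - Let $z_{L^2}$ be the $j$th column of a matrix $U$.
> 2. Compute the spectral projector of $UU^T$ for the eigenvalues below $1/4$.
> 3. Round each entry to the nearest fraction with denominator at most $L^{3L}$.
> 4. **Return** the kernel of the rounded matrix.

Section 3.4 shows how to obtain $N$ and $A$ from $V$. A linear program then finds $\hat p$ with $\|y-A\hat p\|_\infty\le\delta$.

### 2.2 Parameters

The integer $L$ bounds the size of the instance, and $K$ measures the separation of the prices. Both are specified in Section 3.1. We set
$$n=\Big\lfloor\frac m{16\log m}\Big\rfloor,\quad s=L^2,\quad \rho=\frac L{K\delta},\quad \lambda=\ln(qL),\quad c_0=\frac{2\pi\lambda}{\hat\varepsilon s^2},\quad \tau=\frac{\hat\varepsilon}{L^{c+3}},$$
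where $c$ is the absolute constant of Proposition 10. The algorithm does not use $N$. The estimate $\hat\varepsilon$ can be obtained by running $\mathcal D$ on random instances that we generate.

### 2.3 Polynomial Time Implementation

Throughout, the exponent in $L^{O(1)}$ is an absolute constant. The entries of $W$ obey the standard tail bound $\Pr[|W_{ij}|>as]\le2e^{-\pi a^2}$, so each fixed moment of $|W|$ is $L^{O(1)}$. In particular, $\mathbb E|Z(u)|^2\le L^{O(1)}/\varepsilon^2$ for every $u$. A coordinatewise median of means over $(L/\varepsilon)^{O(1)}$ probes therefore gives
$$|\mathrm{Mean}(u)-\mathbb EZ(u)|\le\tau/L^3$$
except with probability $2^{-2L}$.

We analyze the algorithm in real arithmetic. Each entry of $v$ contains an independent Gaussian of standard deviation at least $2^{-b}\ge2^{-L}$. Computing $v$ to within $2^{-L^2}$ thus changes $\mathrm{Pack}(v)$ with probability $2^{-\Omega(L^2)}$. So it suffices to use a number of bits polynomial in $L$ and the input length.

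## 3 MAIN RESULT

### 3.1 Guarantee

**Condition 1 ($K$-separation).** *Every $a\in\mathbb Z^N$ with $0<\|a\|_\infty\le K$ satisfies $|a^Tp|>2KN\delta$.*

**Condition 2 (Short relations).** *The entries of $A$ have magnitude at most $L$, and $V^\perp$ is spanned by integer vectors of length at most $L$.*

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal D$ be an $(m,b,\varepsilon)$-decoder with $b\ge m$ and $\varepsilon\ge2^{-m/4}$. Let $L\ge\max\{M,b,2\}$, and suppose*
$$m\ge CN\log L,\qquad K\ge (L/\varepsilon)^C\,m^{Cb/m}. \tag{2}$$
*Then, for every instance of (1) satisfying Conditions 1 and 2, Algorithm 1 returns $V$ exactly with probability at least $1-2^{-L}$. It calls $\mathcal D$ at most $(L/\varepsilon)^{O(1)}$ times. Its remaining work is polynomial in $L/\varepsilon$ and the input length.*

To pass from $V$ to $A$, we use either of two properties.

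- **(S)** $A$ is nonnegative and has every unit vector among its rows. This is the Signature condition.
- **(Q)** $A$ is a 0/1 matrix, and the entrywise products $A_i\circ A_{i'}$ for $i\le i'$ are linearly independent.

A distribution on $\{0,1\}^N$ is **$\theta$-unbiased** if each coordinate, conditioned on all the others, equals 1 with probability in $[\theta,1-\theta]$. Subject to this, the correlations are arbitrary.

**Theorem 4.**

*(i) Under either (S) or (Q), a randomized polynomial-time algorithm computes $N$ and $A$, up to column order, from $V$. It fails with exponentially small probability.*

*(ii) Let the rows of $A$ be independent samples from a $\theta$-unbiased distribution, with $M\ge CN^2/\theta^2$ for a large absolute constant $C$. Put $m_0=\lceil2N\log(4N)\rceil$. With probability at least $1-1/N$:*

- *$A$ satisfies (Q);*
- *$A$ satisfies Condition 2 for every $L\ge1+2Nm_0^2$;*
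- *every $\hat p$ with $\|y-A\hat p\|_\infty\le\delta$ has $\|\hat p-p\|_\infty\le4m_0^2\delta$.*

For $\gamma>0$, a *random menu* is uniform in $\{0,\dots,2^b-1\}^N$ with $b=\lceil N^{1+\gamma}\rceil$. *Noticeable* means at least $1/\mathrm{poly}(N)$. Consider four tasks, in each of which $N$ is given.

- **Decode$(\gamma)$.** Given a random menu and the total of one uniform basket, find the basket with noticeable probability.
- **Detect$(\gamma)$.** Given $\mathrm{poly}(N)$ totals of uniform baskets from a hidden random menu, reduced modulo $2^b$, distinguish them from independent uniform residues with noticeable advantage.
- **RecoverRandom$(\gamma)$.** Given $\mathrm{poly}(N)$ such totals, not reduced, find $p$ and $A$ up to relabeling with noticeable probability.
- **RecoverAll$(\gamma)$.** For every $2^{N^\gamma}$-separated menu, every $(1/N)$-unbiased basket distribution and every noise bounded by $\delta$, use $\mathrm{poly}(N)$ totals to find $A$, and $p$ to within $\mathrm{poly}(N)\delta$, up to relabeling and with probability $1-o(1)$.

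**Corollary 5.** *If one of the four tasks is solvable at $\gamma$ in randomized polynomial time for all large $N$, then all four are so solvable at every $\gamma'>\gamma$.*

The common threshold is at most 1, by [10, 14]. We know of no polynomial-time decoder for any $\gamma<1$.

### 3.2 Need for conditions

Condition 2 is weaker than the Signature condition. If row $j(i)$ of $A$ is the $i$th unit vector, then the vectors $e_j-\sum_iA_{ji}e_{j(i)}$ span $V^\perp$. They have length at most $1+N\max_{j,i}A_{ji}$. In this case we also have $\|\hat p-p\|_\infty\le2\delta$.

Some assumption such as (S) or (Q) is needed, since $(AQ,Q^{-1}p)$ gives the same totals as $(A,p)$ for every invertible $Q$.

Condition 1 cannot be relaxed to $K=1$ once the Signature condition is dropped. Take $p=(1,2,\dots,2^{N-1})$, and obtain $p'$ by adding 1 to the last price. Both menus are 1-separated for $\delta<1/(2N)$. The totals of a uniform basket under the two menus have total variation distance $2^{-N}$. So $o(2^N)$ totals cannot tell them apart, however small $\delta$ is.

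Finally, the equivalence in Corollary 5 relies on large baskets. Theorems 3 and 4 also apply to small baskets, but we claim no converse for them.

### 3.3 Proof of Theorem 3

We have $L\ge m\ge C$ and $L\ge N$, so we may assume that $L$ and $m$ are large. Let $G=WA$.

Let $f(v)\in[0,1]$ be the probability that $\mathcal D$ correctly decodes a uniform basket on the menu $\mathrm{Pack}(v)$. We regard $f$ as a periodic function on $\mathbb R^{m\times n}$. Its average is $\varepsilon$.

An **ideal probe** replaces $Wyr^T$ by $GS$, where $S$ is uniform in $\mathbb T^{N\times n}$. Write $Z^*(u)$ for its output.

We use a standard fact about Gaussian smoothing. For measurable $h:\mathbb R^{m\times n}\to[0,1]$, put $\Psi_h(D)=\mathbb Eh(X+D)$. Differentiating the Gaussian density gives
$$\nabla\Psi_h(D)=\mathbb E[h(X+D)X],\qquad \nabla^2\Psi_h(0)D=\mathbb E\big[h(X)(\langle X,D\rangle X-D)\big]. \tag{3}$$
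A $j$th derivative of $\Psi_h$ along unit directions is the correlation of a shift of $h$ with a Hermite polynomial of $L^2$ norm at most $\sqrt{j!}$. Hence $|\nabla\Psi_h|\le1$, and
$$|\nabla\Psi_h(D)-\nabla\Psi_h(D')|\le2|D-D'|,\qquad |\nabla\Psi_h(D)-\nabla\Psi_h(0)-\nabla^2\Psi_h(0)D|\le2|D|^2. \tag{4}$$

**Step 1: the actual prices can be replaced by uniform ones.**

**Lemma 6.** *Let $r_1\sim\mathcal N(0,\rho^2)$ and $\xi\sim\mathcal N(0,(L/K)^2I_N)$ be independent. Then $r_1p+\xi\bmod1$ is within total variation distance $e^{-L^2}$ of uniform on $\mathbb T^N$.*

*Proof.* The Fourier coefficient at $a\in\mathbb Z^N$ is $\exp(-2\pi^2|\iota(a)|^2)$, where
$$\iota(a)=\big(\rho\,a^Tp,\ (L/K)\,a\big).$$
Every nonzero $a$ has $|\iota(a)|>L$. If $\|a\|_\infty\le K$, this follows from the first coordinate and Condition 1. Otherwise it follows from the remaining coordinates.

Thus $\iota(\mathbb Z^N)$ is a lattice of rank $N$ and minimum distance at least $L$. By comparing volumes, it has at most $(2j+3)^N$ points of length below $(j+1)L$. The nonconstant Fourier coefficients therefore sum to at most
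$$\sum_{j\ge1}(2j+3)^Ne^{-2\pi^2j^2L^2}\le e^{-L^2}.$$
This bounds the deviation of the density from 1. ∎

**Lemma 7.** *For every $u\in\mathbb R^M$,*
$$|\mathbb EZ(u)-\mathbb EZ^*(u)|\le\frac{L^{O(1)}}\varepsilon\Big(\frac qK+2^{-L}\Big).$$

*Proof.* Apply Lemma 6 to each of the $n$ columns. We obtain a coupling of $r$, $S$ and a matrix $\Xi$ of $\mathcal N(0,(L/K)^2)$ entries such that
$$S\equiv pr^T+\Xi\pmod 1$$
except with probability $ne^{-L^2}$. The triple $(r,S,\Xi)$ is independent of $(\sigma,W,t,X)$.

Suppose the congruence holds. Since $G$ is an integer matrix,
$$Wyr^T\equiv GS+\Delta\pmod1,\qquad \Delta=W(\eta r^T-A\Xi).$$
Condition on $(r,S,\Xi,\sigma,W,t)$, and let $h(D)=f(GS+\sigma D)$. By (3), the conditional means of the actual and ideal probes are
$$c_0W^T\nabla\Psi_h(Wut^T+\Delta/\sigma)\,t\qquad\text{and}\qquad c_0W^T\nabla\Psi_h(Wut^T)\,t .$$
By (4) and $\sigma\ge1/q$, they differ by at most $2c_0q\sqrt n\,|W||\Delta|$. Since $\rho\delta=L/K$, we have $\mathbb E[|W||\Delta|]\le L^{O(1)}/K$.

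If the congruence fails, each conditional mean has length at most $c_0\sqrt n\,|W|$. The lemma follows because $c_0\le L^{O(1)}/\varepsilon$. ∎

**Step 2: the decoder is sensitive to noise.** Put $F(\sigma)=\mathbb Ef(GS+\sigma X)$.

**Lemma 8.** *$F(L)-F(1/q)\in[0.99\varepsilon,\ 1.01\varepsilon]$.*

*Proof.* The entries of $LX\bmod1$ are independent, with Fourier coefficients $e^{-2\pi^2L^2j^2}$. So $LX\bmod1$ is within total variation distance $e^{-L}$ of uniform, and $|F(L)-\varepsilon|\le e^{-L}$.

Now take $\sigma=1/q$. Except with probability $2^{-m/2}$, all entries of $X$ have magnitude at most $m$, and all entries of $W$ have magnitude at most $L^3$. Fix such $X$ and $W$, and fix $S$. We count the values of $w^Tx$ as $x$ ranges over $\{0,1\}^m$.

The integer vector $x^TG$ has entries of magnitude at most $L^6$. By (2), it takes at most $(3L^6)^N\le2^{m/4}$ values.

Let $d_\ell\in\{0,\dots,q_\ell-1\}^m$ list the $\ell$th blocks of the prices, and let $S_\ell$ be the $\ell$th column of $S$. Since $q_\ell\sigma\le1$,
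$$x^Td_\ell\equiv q_\ell\,x^TGS_\ell+\zeta\pmod{q_\ell}\qquad\text{for some real }\zeta\text{ with }|\zeta|\le m^2+m .$$
Moreover, $x^Td_\ell$ is an integer in $[0,mq_\ell)$. Given $x^TG$, it therefore has at most $m(2m^2+2m+1)\le m^4$ possible values.

The numbers $x^Td_\ell$ determine $w^Tx$. So there are at most $2^{m/4}m^{4n}\le2^{m/2}$ different totals. For each setting of its coins, the decoder is correct on at most one basket per total. Hence $F(1/q)\le2\cdot2^{-m/2}$. The lemma follows from $\varepsilon\ge2^{-m/4}$. ∎

**Step 3: all directions in $V^\perp$ look alike.** We use Lemmas 3.3 and 4.2 of Micciancio and Regev [18], in the following combined form. Let $\Lambda$ be a lattice of rank $d$ containing $d$ linearly independent vectors of length at most $L$. Let $0<\beta\le1/2$ and
$$s\ge2L\sqrt{\ln(2d(1+1/\beta))/\pi}.$$
Draw $z$ from any coset of $\Lambda$ in its span, with probability proportional to $e^{-\pi|z|^2/s^2}$. Then, for every unit vector $a$ in that span,
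$$|\mathbb E\,a^Tz|\le2\beta s,\qquad \Big|\mathbb E(a^Tz)^2-\frac{s^2}{2\pi}\Big|\le2\beta s^2. \tag{5}$$

**Lemma 9.** *Let $H$ be an $m\times m$ matrix determined by $G$, with entries of magnitude at most $2n$. Then*
$$\Big\|\mathbb E[\Pi W^THW\Pi\mid G]-\frac{s^2}{2\pi}\,\mathrm{tr}(H)\,\Pi\Big\|\le L^{O(1)}2^{-L}.$$

*Proof.* We may assume $\Pi\ne0$. Given $G$, the rows $\omega_1,\dots,\omega_m$ of $W$ remain independent. Each is confined to a coset of $\Lambda=\mathbb Z^M\cap V^\perp$, on which its component in $V$ is constant. So $z_i=\Pi\omega_i$ has a distribution of the kind just described.

By Condition 2, (5) applies with $\beta=2^{-L}$ and $s=L^2$. Now expand
$$\Pi W^THW\Pi=\sum_{i,i'}H_{ii'}z_iz_{i'}^T .$$
Use the second bound in (5) for $i=i'$. Use independence and the first bound for $i\ne i'$. ∎

**Step 4: a probe measures the projection.**

**Proposition 10.** *There are an absolute constant $c$ and a number $\mu\in[3/4,5/4]$ such that, whenever $|\Pi u|\le1$,*
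$$|\mathbb EZ(u)-\mu\,\Pi u|\le\frac{L^c}\varepsilon\Big(|\Pi u|^2+\frac qK+2^{-L}\Big).$$

The bound does not involve the component of $u$ in $V$. This matters because that component becomes exponentially large in Algorithm 1.

*Proof.* By Lemma 7, it suffices to treat the ideal probe. For fixed $\sigma$ and $G$, let
$$h(D)=\mathbb E_Sf(GS+\sigma D),\qquad \Psi=\Psi_h .$$
By (3),
$$\mathbb E[Z^*(u)\mid\sigma,W,t]=c_0W^T\nabla\Psi(Wut^T)\,t .$$

The law of $S$ is translation invariant and $G$ is an integer matrix. So $\Psi(D+GB)=\Psi(D)$ for every real $N\times n$ matrix $B$. It follows that
$$\nabla\Psi(D+GB)=\nabla\Psi(D),\qquad G^T\nabla\Psi(D)=0 .$$
Also $W-W\Pi=GA^+$, where $A^+$ is the pseudoinverse of $A$. Both occurrences of $W$ can therefore be replaced by $W\Pi$:
$$\mathbb E[Z^*(u)\mid\sigma,W,t]=c_0\,\Pi W^T\,\nabla\Psi(W\Pi u\,t^T)\,t. \tag{6}$$

Expand $\nabla\Psi$ at zero using (4), and average over $t$. The constant term vanishes because $\mathbb Et=0$. The remainder contributes at most $2c_0n^{3/2}|W|^3|\Pi u|^2$. By (3) and $\mathbb E\,tt^T=I$, the linear term contributes
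$$c_0\,\Pi W^THW\Pi\,u,\qquad\text{where } H=\mathbb E_X\big[h(X)(XX^T-nI_m)\big].$$

The matrix $H$ depends only on $\sigma$ and $G$, and its entries have magnitude at most $2n$. Applying Lemma 9 for each $\sigma$, to the vector $\Pi u$, gives
$$\Big|\mathbb EZ^*(u)-\frac\lambda{\hat\varepsilon}\,\mathbb E[\mathrm{tr}H]\,\Pi u\Big|\le\frac{L^{O(1)}}\varepsilon\big(|\Pi u|^2+2^{-L}\big).$$

It remains to compute the trace. Differentiating the density of $\sigma X$ with respect to $\sigma$ shows that
$$\mathrm{tr}H=\mathbb E_{S,X}\big[f(GS+\sigma X)(|X|^2-mn)\big]=\frac{\partial}{\partial\ln\sigma}\,\mathbb E_{S,X}f(GS+\sigma X).$$
The variable $\ln\sigma$ is uniform on an interval of length $\lambda$. Averaging over $\sigma$ and then over $G$ gives
$$\lambda\,\mathbb E[\mathrm{tr}H]=F(L)-F(1/q).$$
By Lemma 8, $\mu=(F(L)-F(1/q))/\hat\varepsilon$ lies in $[3/4,5/4]$. ∎

**Step 5: exact recovery of $V$.** We have $q\le2\cdot2^{b/n}\le2m^{32b/m}$. For large $C$, (2) therefore gives $q/K\le\tau^2$. Since $\varepsilon^2\ge2^{-L/2}$, we also have $2^{-L}\le\tau^2$.

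There are at most $L^3$ calls to Mean. With probability at least $1-2^{-L}$, all of them have the accuracy stated in Section 2.3. Assume this. By Proposition 10 and the choice of $\tau$, each call with $|\Pi u|\le\tau$ satisfies
$$|\mathrm{Mean}(u)-\mu\Pi u|\le\tau/L^2 .$$

We claim that $|\Pi z_i|\le2^{-i}$ for all $i$. This holds for $i=0$. If it holds for $i$, then
$$z_{i+1}=z_i-\mu\Pi z_i+\nu_i,\qquad|\nu_i|\le2^{-i}/L^2 .$$
Hence $|\Pi z_{i+1}|\le(1/4+1/L^2)2^{-i}\le2^{-i-1}$, which proves the claim. Only the errors $\nu_i$ change the component in $V$, so that component moves by at most $2/L^2$ in total.

Put $U_0=(I-\Pi)U$. We have shown that
$$\|U_0-(I-\Pi)\|\le1/4,\qquad\|U-U_0\|\le L2^{-L^2}.$$
So $U_0U_0^T$ has range exactly $V$, and its nonzero eigenvalues are at least $9/16$. By the Davis–Kahan theorem, the spectral projector in Algorithm 1 is within $O(L2^{-L^2})$ of $\Pi$.

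Let $A'$ consist of a maximal independent set of columns of $A$. The entries of $\Pi$ are fractions with denominator $\det(A'^TA')$, which is at most $L^{3L}$ by Hadamard's inequality. Distinct fractions with denominators at most $L^{3L}$ differ by at least $L^{-6L}$. Rounding therefore returns $\Pi$, whose kernel is $V$. This proves Theorem 3. ∎

### 3.4 Proof of Theorem 4

**(i)** In both cases $A$ has rank $N$, so $N=\dim V$. Compute a rational basis matrix $B$ of $V$. Then $B=AQ$ for an unknown invertible rational matrix $Q$.

Under (S), every row of $B$ is a nonnegative integer combination of the rows of $Q$, and every row of $Q$ occurs in $B$. Discard the zero rows, and keep one shortest row from each class of positively proportional rows. Among the rows kept, the rows of $Q$ are exactly those that are not nonnegative combinations of the others. Linear programming finds them, and then $A=BQ^{-1}$.

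Under (Q), compute the linear space $\mathcal Y$ of symmetric matrices $Y$ with $\mathrm{diag}(BYB^T)\in V$. Writing $Y'=QYQ^T$, we have
$$\mathrm{diag}(BYB^T)=\sum_{i,i'}Y'_{ii'}\,A_i\circ A_{i'} .$$
Since $A_i\circ A_i=A_i$, property (Q) shows that this vector lies in $V$ exactly when $Y'$ is diagonal.

Take two random integer combinations $Y_1,Y_2$ of a basis of $\mathcal Y$, with coefficients from an exponentially large range. By the Schwartz–Zippel lemma, except with exponentially small probability, $Y_2$ is invertible and
$$Y_1Y_2^{-1}=Q^{-1}\,Y_1'(Y_2')^{-1}\,Q$$
has distinct eigenvalues. These are rational, so the eigenvectors can be computed exactly. The eigenvectors are multiples of the columns of $Q^{-1}$. Multiplying them by $B$ and rescaling to 0/1 vectors gives the columns of $A$.

**(ii)** We first prove (Q). A nonzero multilinear polynomial of degree at most two is nonzero on a random basket with probability at least $\theta^2$. To see this, choose a monomial of highest degree and condition on the variables outside it. The restricted polynomial is nonzero, and each assignment of its variables has conditional probability at least $\theta^2$.

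Thus each new basket raises the rank of the matrix with columns $A_i\circ A_{i'}$ with probability at least $\theta^2$, until the rank is $N(N+1)/2$. By the Chernoff bound, (Q) fails with probability at most $1/(2N)$.

Next we write each single product as a short integer combination of baskets. Fix $i$, condition on all columns other than $A_i$, and split the rows into blocks of size $m_0$. Since $2^{m_0}>(m_0+1)^{N-1}$, two subsets of each block have the same sums in all the other columns. Their difference is a nonzero $\{0,\pm1\}$-vector $\omega$, supported on the block and chosen without looking at $A_i$, such that
$$\omega^TA=g\,e_i^T\qquad\text{for an integer } g \text{ with }|g|\le m_0 .$$

The entries of $A_i$ are conditionally independent, and flipping one in the support of $\omega$ changes $g$ by 1. So a fixed prime divides $g$ with probability at most $1-\theta$, independently across blocks. Take a union bound over $i$ and over the primes up to $m_0$. Except with probability
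$$Nm_0(1-\theta)^{\lfloor M/m_0\rfloor}\le\frac1{2N},$$
the numbers $g$ have greatest common divisor 1 for every $i$.

Write 1 as a sum of terms $\pm g$, with as few terms as possible. Order the terms by adding a positive one when the partial sum is at most 0, and a negative one when it exceeds 1. The partial sums stay in $(-m_0,m_0]$, and they are distinct by minimality. So there are at most $2m_0$ terms. This gives an integer vector $\beta_i$ with
$$\beta_i^TA=e_i^T,\qquad\|\beta_i\|_1\le2m_0^2 .$$

The vectors $e_j-\sum_iA_{ji}\beta_i$ lie in $V^\perp$ and have length at most $1+2Nm_0^2$. They span $V^\perp$, since their combination with coefficient vector $\omega\in V^\perp$ equals $\omega$. This is Condition 2. Finally,
$$|\hat p_i-p_i|=|\beta_i^TA(\hat p-p)|\le4m_0^2\delta .\qquad∎$$

### 3.5 Proof of Corollary 5

Let $\gamma'>\gamma$, and put $m=\lceil N\log^2N\rceil$ and $b_0=\lceil m^{1+\gamma}\rceil$. We prove five implications. Chaining them through intermediate exponents gives the corollary.

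*Decode$(\gamma)$ implies RecoverAll$(\gamma')$.* We have a polynomial-time $(m,b_0,\varepsilon)$-decoder with $\varepsilon$ noticeable. Apply Theorems 3 and 4 with $M=\lceil CN^4\rceil$ and $L=\mathrm{poly}(N)$. For large $N$, the first inequality in (2) holds. The second asks for separation $2^{O(m^\gamma\log m)}$, which is below $2^{N^{\gamma'}}$.

*RecoverAll$(\gamma)$ implies RecoverRandom$(\gamma')$.* Let $K=2^{N^\gamma}$ and $b=\lceil N^{1+\gamma'}\rceil$. A random menu satisfies a nonzero integer relation with coefficients at most $K$ in magnitude with probability at most $(2K+1)^N2^{-b}=o(1)$. Otherwise it is $K$-separated for $\delta=2^{-b}$, and rounding $\hat p$ gives $p$.

*RecoverRandom$(\gamma)$ implies Decode$(\gamma)$.* Given the menu and one total, generate the other totals ourselves and run blind recovery. Label the columns by their prices, which are distinct except with exponentially small probability.

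*Decode$(\gamma)$ implies Detect$(\gamma')$.* Reduce $m$ of the given residues modulo $2^{b_0}$, use them as a menu $w$, and test the decoder on a uniform basket $x$. If the residues are uniform, it succeeds noticeably often. If they are totals, then $x^TA$ determines $w^Tx$ modulo $2^{b_0}$. So $w^Tx$ takes at most $m(m+1)^N$ values, and the decoder succeeds with probability at most $m(m+1)^N2^{-m}=2^{-\Omega(m)}$.

*Detect$(\gamma)$ implies Decode$(\gamma)$.* Someone who knows $p$ can generate totals. A hybrid argument therefore distinguishes $(p,\ p^Tx\bmod2^b)$ from $(p,\text{uniform})$ with noticeable advantage. The search-to-decision reduction of Impagliazzo and Naor [11] (see also [16]) turns such a distinguisher into a polynomial-time algorithm that finds a basket with the given residue, with noticeable probability and for the same $N$ and $b$. A basket other than $x$ has this residue with probability at most $2^{N-b}$. ∎

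## 4 PRICES IN CENTS

Separated prices need at least about $N$ bits. We now turn to the opposite regime, where prices have $O(\log N)$ bits and exponentially many baskets share a typical total. Individual baskets cannot be decoded here, but the menu can still be learned. Notation in this section is independent of Section 3.

### 4.1 Guarantee

**Theorem 11.** *Fix $\alpha>1$ and let $P=\lceil N^\alpha\rceil$, with $N$ and $P$ known. Let the prices be independent and uniform on $\{1,\dots,P\}$, let the baskets be independent and uniform on $\{0,1\}^N$, and let $\eta=0$.*

*(a) If $\ln M\ge C_\alpha\sqrt N(\ln N)^{5/2}$ for a suitable constant $C_\alpha$, an algorithm running in time polynomial in $M$ finds the multiset of prices exactly, with probability $1-o(1)$.*

*(b) If $\ln M=o(\sqrt N\ln N)$, then for every fixed $\beta>0$ and every estimator that outputs a list of $N$ numbers, the probability that at least $\beta N$ of the prices lie in the list tends to zero.*

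### 4.2 Proof of the upper bound

Let $d=\lceil C\sqrt N(\ln N)^{3/2}\rceil$, where $C$ is large in terms of $\alpha$.

**Exact power sums.** Fix the menu, and let $Y$ be one total. The moment $\mathbb EY^j$ is a multiple of $2^{-j}$, and $0\le Y^j\le(NP)^j$. By Chebyshev's inequality, rounding the empirical moments gives the first $d$ moments exactly, except with probability $4d(2NP)^{2d}/M=o(1)$.

The moments determine the cumulants. For even $j$, the $j$th cumulant is
$$\frac{(2^j-1)B_j}{j}\sum_ip_i^j,$$
where the Bernoulli number $B_j$ is nonzero. We therefore know all power sums of degree at most $d$ of the multiset $\mathcal Z=\{\pm p_1,\dots,\pm p_N\}$, since its odd power sums vanish.

**Exact residue counts.** Let $\mathcal Q$ be the set of primes in $(d/2,d]$. For $q\in\mathcal Q$, let $n_q(v)$ be the number of elements of $\mathcal Z$ congruent to $v$ modulo $q$. By Fermat's little theorem,
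$$n_q(v)\equiv\sum_{z\in\mathcal Z}\big(1-(z-v)^{q-1}\big)\pmod q .$$
The right side can be computed from the power sums.

A price falls in a given residue class with probability at most $2/q$. So that class contains $q/2$ or more prices with probability at most $(4eN/q^2)^{q/2}\le2^{-q/2}$. By a union bound, with probability $1-o(1)$ we have $n_q(v)<q$ for all $q$ and $v$. The congruence then determines every $n_q(v)$.

**Locating the prices.** For $v,z\in\{1,\dots,P\}$, put
$$h_v(z)=\#\{q\in\mathcal Q:q\mid z-v\}+\#\{q\in\mathcal Q:q\mid z+v\}.$$
By the prime number theorem,
$$h_v(v)\ge|\mathcal Q|\ge\frac d{4\ln d}\ge\frac C4\sqrt{N\ln N}.$$
If $z\ne v$, then $z-v$ and $z+v$ are nonzero and have magnitude at most $2P$. Every $q\in\mathcal Q$ exceeds $\sqrt N$, so $h_v(z)\le5\alpha$ for large $N$.

Let $\mu(v)$ be the number of products priced at $v$. Then
$$\sum_{q\in\mathcal Q}n_q(v)=\mu(v)\,h_v(v)+\sum_{i=1}^Nh_v(p_i)\mathbf 1\{p_i\ne v\}.$$
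The last sum has independent terms in $[0,5\alpha]$, and its mean over the random menu can be computed in polynomial time. By Hoeffding's inequality, it is within $5\alpha\sqrt{N\ln P}$ of its mean for all $v$, except with probability $2/P$.

For large $C$, this deviation is below $h_v(v)/2$. Subtracting the mean, dividing by $h_v(v)$ and rounding gives $\mu(v)$ for every $v$. ∎

### 4.3 Proof of the lower bound

Choose an integer $d=d(N)$ with $d\to\infty$, $d=o(\sqrt N)$ and $M\le N^{d/20}$. We show that the totals reveal essentially nothing beyond
$$T(p)=\Big(\sum_ip_i^j\Big)_{j=1}^d .$$

**Most menus are regular.** Put $t_0=N^{-1/8}/P$. Call $p$ *regular* if
$$\sum_i\sin^2(tp_i/2)\ge N^{2/3}\qquad\text{whenever } t_0\le|t|\le\pi .$$
For $|t|\le\pi/P$, we have $\mathbb E\sin^2(tp_i/2)\ge t^2P^2/(3\pi^2)$. For $\pi/P\le|t|\le\pi$, we have
$$|\mathbb Ee^{\mathrm itp_i}|\le\frac1{P|\sin(t/2)|}\le\frac23,$$
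so $\mathbb E\sin^2(tp_i/2)\ge1/6$. The sum thus has mean at least $N^{3/4}/30$ for all $t_0\le|t|\le\pi$.

The sum is also $NP$-Lipschitz in $t$. Hoeffding's inequality, applied on a grid of spacing $1/(NP)$, shows that a random menu is regular with probability $1-o(1)$.

**Regular menus with equal power sums are indistinguishable.** The characteristic function of a total is
$$\varphi_p(t)=\prod_i\frac{1+e^{\mathrm itp_i}}2 .$$
Let $p$ and $p'$ be regular, with $T(p)=T(p')$. For $t_0\le|t|\le\pi$, both characteristic functions have modulus at most $\exp(-N^{2/3}/2)$.

For $|t|\le t_0$, use the Taylor series of $\ln((1+e^z)/2)$. Its radius of convergence is $\pi$, so its coefficients are bounded. The terms of degree at most $d$ in $\ln\varphi_p-\ln\varphi_{p'}$ cancel, and all $|tp_i|$ and $|tp_i'|$ are at most $N^{-1/8}$. The difference of logarithms is therefore $O(N^{1-d/8})$.

Since $d\ln N=o(N^{2/3})$, we obtain $|\varphi_p-\varphi_{p'}|=O(N^{1-d/8})$ on all of $[-\pi,\pi]$. A total has at most $NP+1$ possible values. By Fourier inversion, the two laws of a total are within total variation distance $N^{-d/10}$ for large $N$. The laws of $M$ totals are then within $N^{-d/20}=o(1)$.

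**Counting.** For each value of $T$ attained by a regular menu, choose one regular representative. Give the estimator totals generated from the representative of $T(p)$ instead of from $p$, using a fixed menu if there is none. This changes the joint law of the menu and the output list by $o(1)$.

The list is now a function of $T(p)$ and of randomness independent of $p$. Fix that randomness. At most
$$(NP^d)^d=\exp(o(N\ln N))$$
lists are then possible. A fixed list contains at least $\beta N$ of the prices with probability at most
$$2^N(N/P)^{\beta N}=\exp(-\Omega(N\ln N)).$$
A union bound over the lists proves (b). ∎

## 5 CONCLUSION

Fleder and Shah asked when totals keep purchases hidden. For finely resolved prices and uniform baskets, the computational answer does not depend on whether the menu is public, at the level of the exponent in the bit length. A decoder that occasionally succeeds on random public menus yields recovery on every sufficiently separated secret menu, with bounded noise, correlated baskets and no single-item purchases. For random prices in cents and uniform baskets, the menu stays hidden until $\exp(\tilde\Theta(\sqrt N))$ totals have been seen, and it can then be recovered exactly.

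Two questions remain open. Our reduction needs $K$ to be at least a polynomial in $N$, and blind recovery from polynomially many uniform baskets is impossible in general at $K=1$; we do not know what happens in between. We also do not know whether a secret menu protects small baskets when totals are scarce.
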